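\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{array}
\usepackage{fullpage}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\mathrm{Err}_T}
\newcommand{\MC}{\mathrm{MCerr}_T}
\newcommand{\gall}{g_{\mathrm{all}}}

\begin{document}

\title{A Short Proof of the Optimal Lower Bounds\\ for Online Multicalibration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Collina, Lu, Noarov and Roth showed that online multicalibration error must grow as $\Omega(T^{2/3})$ for three disjoint binary prediction-dependent groups, and as $\Omega(T^{2/3}/\log^2 T)$ for $O(\log^3 T)$ binary prediction-independent groups.

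We derive both theorems, on the original distributions, from one inequality with a half-page proof. The proof rounds each prediction to the grid of label means and compares the resulting noise, in mean square, with the noise of the honest forecaster. This removes the Burkholder--Rosenthal inequality, the prediction diversity bound and the excursion analysis of adaptive bucketing. It also improves the second bound to $\Omega(T^{2/3}/\log T)$.
\end{abstract}

\section{Introduction}

\paragraph{Online calibration} A forecaster predicts $p^t\in[0,1]$ and then sees a label $y^t$, for $T$ rounds. Its calibration error is $\sum_v|\sum_{t:p^t=v}(p^t-y^t)|$, the total bias of the ``buckets'' of rounds that share a prediction. Foster and Vohra \cite{FV98} showed that this error can be kept sublinear against any adversary. For binary labels the classical rate $O(T^{2/3})$ is not optimal: Dagan et al.\ \cite{DDF25} achieve $O(T^{2/3-\varepsilon_0})$ for a constant $\varepsilon_0>0$.

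\paragraph{Online multicalibration} Multicalibration \cite{HKRR18} asks for small calibration error on every group in a family $G$ at once. The rate $\widetilde O(T^{2/3}\sqrt{\log|G|})$ is attainable \cite{NRRX23}. Collina, Lu, Noarov and Roth \cite{CLNR26a} proved that here the exponent $2/3$ cannot be lowered, whether or not the groups may depend on the prediction. In their instances the context $x^t$ is the mean of $y^t$. The ``honest'' forecast $p^t=x^t$ collects $\Omega(T^{2/3})$ error from label noise, and the groups penalize departures from it.

\paragraph{What makes the lower bounds difficult?} A nearly honest forecaster can still choose its buckets after seeing past noise, in the hope of cancelling it. The two proofs in \cite{CLNR26a} exclude this in different ways. The first proves anti-concentration for martingale transforms and applies it to a set of mostly honest contexts. The second shows that the forecaster must use many buckets, and then proves an adaptive bucketing theorem by cutting each bucket's random walk into excursions. That theorem is also used in the later multiclass lower bounds of \cite{HMRZ26b}. The batch lower bound of \cite{CLNR26b} goes through Fano's inequality instead, but, as its authors note, it does not recover the online result. We therefore ask:
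\begin{center}
\emph{Is anti-concentration for sums of independent variables enough?}
\end{center}

\subsection{Our Results}

It is enough. On the hard distributions, every forecaster satisfies
\[
\E[\text{marginal calibration error}]+\E\sum_{t=1}^T|p^t-x^t|=\Omega(T^{2/3}).
\]
This is Proposition~\ref{prop:key}. Given this inequality, a lower bound for $G$ only requires bounding the two terms on the left by multicalibration error.
\begin{enumerate}
\item Section~\ref{sec:general} proves the inequality and deduces Theorem~1 of \cite{CLNR26a}, the $\Omega(T^{2/3})$ bound for three disjoint binary groups.
\item Section~\ref{sec:independent} deduces Theorem~2 of \cite{CLNR26a}, for $O(\log^3T)$ binary prediction-independent groups, with $\log T$ in place of the $\log^2T$ obtained there.
\item Appendix~\ref{app:log}, which the two theorems do not use, shows that $O_\varepsilon(\log T)$ explicit prediction-independent groups force error $\Omega_\varepsilon(T^{2/3-\varepsilon})$.
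\end{enumerate}
The only outside results used in the proofs are the inequalities of Cauchy--Schwarz, H\"older and Hoeffding.

\subsection{Proof Overview}

\paragraph{The noise.} Merging buckets cannot increase calibration error, so we merge all predictions that round to the same grid point $x$. Let $U_x$ be the noise in the merged bucket, and let $W_x$ be the noise that the honest forecaster would have put there. The sum $W_x$ has independent terms, so it is large. The difference $U_x-W_x$ is a martingale that moves only on rounds where the prediction rounds to the wrong point. We need only an \emph{upper} bound on this difference, and its second moment gives one however the forecaster adapts. This comparison is the new step.

\paragraph{The bias.} The rest follows earlier work. The distributions, the three groups, the use of Walsh groups, the split into bias and noise, and the use of threshold signs to bound $\sum_t|p^t-x^t|$ all come from \cite{CLNR26a}. In place of their Walsh expansion, prefix-sum estimate and subsampling, we write a threshold as a sum of dyadic blocks and test membership in each block with random signs. This idea appears in \cite{CLNR26b}, following \cite{GORSS24}. Our random signs are parities, as in the textbook randomized protocol for equality, and so the resulting groups are still Walsh groups.

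\section{Model and Definitions}\label{sec:model}

Throughout, $T\ge512$ and $\tau:=T^{1/3}\ge8$. In round $t$ the forecaster sees a context $x^t\in X$, makes a possibly random prediction $p^t\in[0,1]$, and then sees the label $y^t\in[0,1]$.

\begin{definition}[Groups and multicalibration error]
A \emph{group} is a function $g:X\times[0,1]\to[0,1]$. It is \emph{binary} if its values lie in $\{0,1\}$. It is \emph{prediction-independent} if it ignores its second argument, which we then omit. For a finite family $G$, set
\[
B_T(v,g):=\sum_{t:\,p^t=v}g(x^t,v)(v-y^t),\qquad
\Err(g):=\sum_v|B_T(v,g)|,\qquad
\MC(G):=\max_{g\in G}\Err(g),
\]
where $v$ ranges over the predictions made. Marginal calibration error is $\Err(\gall)$, where $\gall\equiv1$.
\end{definition}

The next definition collects the properties of the two hard distributions that we use.

\begin{definition}[Grid distribution]
In a \emph{grid distribution}, the contexts cycle in a fixed order through a set $X\subseteq[0,1]$ with $\tau/3\le|X|\le\tau$, whose points are at least $1/(2\tau)$ apart. The labels $y^t\in[0,1]$ are independent, with $\E[y^t]=x^t$ and $\mathrm{Var}(y^t)\ge1/16$.
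\end{definition}

The labels are independent of the forecaster's random seed. By conditioning on the seed, it suffices to prove our bounds when $p^t$ is a deterministic function of $y^1,\dots,y^{t-1}$, and we assume this from now on. Define the label noise and the distance from honesty by
\[
Z_t:=x^t-y^t,\qquad A:=\sum_{t=1}^T|p^t-x^t|.
\]
Each $Z_t$ is independent of the past, with mean $0$ and variance at most $1/4$. So if $H_t$ is a bounded function of $(x^t,p^t)$, the terms $H_tZ_t$ are centered and uncorrelated, which gives
\begin{align}
\E\sum_tH_t(p^t-x^t)&=\E\sum_tH_t(p^t-y^t),\label{eq:mean}\\
\E\Big[\Big(\sum_tH_tZ_t\Big)^2\Big]&\le\frac14\,\E\sum_tH_t^2.\label{eq:var}
\end{align}

\section{The Lower Bound for the General Case}\label{sec:general}

\begin{theorem}[Prediction-dependent groups]\label{thm:general}
For the distribution and the family $G$ of three disjoint binary groups defined below, every forecaster satisfies
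\[
\E[\MC(G)]\ge\frac{T^{2/3}}{18000}.
\]
\end{theorem}

\subsection{The Hard Instance}

Let $m:=\lfloor\tau\rfloor$ and let $X$ be the set of multiples of $1/m$ in $[1/4,3/4]$. The contexts cycle through $X$, and $y^t\sim\mathrm{Bernoulli}(x^t)$ independently. This is a grid distribution: the spacing is at least $1/\tau$, the variances are at least $3/16$, and $\tau\ge|X|\ge(m-1)/2\ge\tau/3$.

Fix any $\eta$ with $0<\eta\le1/(3600\tau)$. This covers the choice $\eta=\delta\sqrt{m/T}$ of \cite{CLNR26a}, where $\delta$ is a sufficiently small constant. The family $G$ consists of
\[
g_1(x,v):=\one[v\ge x+\eta],\qquad g_2(x,v):=\one[v\le x-\eta],\qquad g_3(x,v):=\one[|v-x|<\eta].
\]

\subsection{No Forecaster is Both Calibrated and Nearly Honest}

\begin{proposition}[Calibration--honesty tradeoff]\label{prop:key}
Under any grid distribution, every forecaster satisfies
\[
\E[\Err(\gall)]+\E[A]\ge\frac{\tau^2}{1800}.
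\]
\end{proposition}

\begin{proof}
Let $\bar p^t$ be the point of $X$ nearest to $p^t$, with ties broken downward. For $x\in X$ define
\[
U_x:=\sum_t\one[\bar p^t=x]\,Z_t,\qquad W_x:=\sum_t\one[x^t=x]\,Z_t.
\]
Since $p^t-y^t=Z_t+(p^t-x^t)$, the triangle inequality gives
\begin{equation}\label{eq:merge}
\Err(\gall)\ \ge\ \sum_{x}\Big|\sum_{t:\,\bar p^t=x}(p^t-y^t)\Big|
\ \ge\ \sum_x|U_x|-A
\ \ge\ \sum_x|W_x|-\sum_x|U_x-W_x|-A.
\end{equation}

\emph{The honest noise is large.} The sum $W_x$ has at least $\lfloor\tau^2\rfloor\ge(8\tau/9)^2$ independent centered terms, each bounded by $1$ and of variance at least $1/16$. Its standard deviation $\sigma$ is therefore at least $2\tau/9\ge1$, and expanding the fourth power gives $\E[W_x^4]\le3\sigma^4+\sigma^2\le4\sigma^4$. By H\"older's inequality, $\sigma^6\le(\E|W_x|)^2\,\E[W_x^4]$. Hence $\E|W_x|\ge\sigma/2\ge\tau/9$, and
\[
\E\sum_x|W_x|\ge\frac{\tau^2}{27}.
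\]

\emph{The actual noise is close to it.} If $\bar p^t\ne x^t$, then $|p^t-x^t|\ge\frac12|\bar p^t-x^t|\ge1/(4\tau)$. Thus
\[
\sum_x\big(\one[\bar p^t=x]-\one[x^t=x]\big)^2=2\cdot\one[\bar p^t\ne x^t]\le8\tau|p^t-x^t|.
\]
Applying \eqref{eq:var} for each $x$ gives $\E\sum_x(U_x-W_x)^2\le2\tau\,\E[A]$. By Cauchy--Schwarz and $|X|\le\tau$,
\[
\E\sum_x|U_x-W_x|\le\tau\sqrt{2\,\E[A]}.
\]

Now put $D:=\E[\Err(\gall)]+\E[A]$. Taking expectations in \eqref{eq:merge} yields $D\ge\tau^2/27-\tau\sqrt{2D}$. If $D<\tau^2/1800$, the right side exceeds $\tau^2/27-\tau^2/30=\tau^2/270$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

Since $g_1+g_2+g_3=\gall$, we have $\Err(\gall)\le3\,\MC(G)$. Also $|v-x|\le\eta+(g_1-g_2)(x,v)\cdot(v-x)$ for all $x$ and $v$, so \eqref{eq:mean} gives
\[
\E[A]\le\eta T+\E\sum_v\big(B_T(v,g_1)-B_T(v,g_2)\big)\le\frac{\tau^2}{3600}+2\,\E[\MC(G)].
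\]
Substituting both bounds into Proposition~\ref{prop:key} yields $5\,\E[\MC(G)]\ge\tau^2/3600$. \qed

\section{The Lower Bound for Prediction-Independent Groups}\label{sec:independent}

\begin{theorem}[Prediction-independent groups]\label{thm:independent}
For the distribution and the family $G$ of $O(\log^3T)$ binary prediction-independent groups defined below, every forecaster satisfies
\[
\E[\MC(G)]\ge\frac{T^{2/3}}{7200\log_2T}.
\]
\end{theorem}

\paragraph{Proof roadmap.} The family will contain $\gall$, so only $A$ needs to be bounded. We replace the function $g_1-g_2$ of the previous proof by a linear combination of groups whose coefficients depend on the prediction.

\subsection{The Hard Distribution}\label{sec:dist}

Let $m$ now be the largest power of two not exceeding $\tau$. The contexts cycle through the points
\[
x_i:=\frac14+\frac{i}{2(m-1)},\qquad 0\le i<m,
\]
and $y^t:=x^t\pm1/4$ with independent fair signs. This is a grid distribution, because $\tau/2<m\le\tau$.

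\subsection{The Hard Group Family}

For $\ell,i\in\{0,\dots,m-1\}$, the Walsh function $\psi_\ell$ is given by $\psi_\ell(i):=(-1)^{\sum_d\ell_di_d}$, where $\ell_d$ and $i_d$ are the bits of weight $2^d$. Define the binary groups $g_\ell^\pm(x_i):=(1\pm\psi_\ell(i))/2$. For $S\subseteq\{1,\dots,m-1\}$ let
\[
G(S):=\{\gall\}\cup\{g_\ell^+,g_\ell^-:\ell\in S\}.
\]
We need one property of this family. A similar condition is used for upper bounds in \cite{HMRZ26a}.

\begin{definition}[Representing thresholds]\label{def:rep}
A prediction-independent family $G$ containing $\gall$ \emph{represents thresholds with weight $\Lambda$} if there are linear combinations $s_r=\sum_{g\in G}c_g(r)\,g$, for $r\in\{0,\dots,m\}$, such that
\[
s_r(x_i)\ge1\ \text{ for }i<r,\qquad s_r(x_i)\le-1\ \text{ for }i\ge r,\qquad\sum_{g\in G}\max_r|c_g(r)|\le\Lambda.
\]
\end{definition}

\begin{lemma}[Random parities represent thresholds]\label{lem:parities}
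Let $L:=1+\log_2m$. There is a set $S$ with $|S|\le64L^3$ such that $G(S)$ represents thresholds with weight $8L+2$.
\end{lemma}

\begin{proof}
We have $i<r$ exactly when $i\neq r$ and $r$ has a $1$ in the highest position where they differ. That is,
\[
\one[i<r]=\sum_{d<L:\ r_d=1}\one\big[\lfloor i/2^d\rfloor=\lfloor r/2^d\rfloor-1\big].
\]
For uniformly random $\ell$ we have $\E[\psi_\ell(a)\psi_\ell(b)]=\one[a=b]$. Let $n:=64L^2$, draw independent uniform indices $\ell(d,j)\in\{0,\dots,m-1\}$ for $0\le d<L$ and $1\le j\le n$, and set
\[
F_r(i):=\frac1n\sum_{d<L:\ r_d=1}\ \sum_{j=1}^n\psi_{\ell(d,j)}\big(\lfloor r/2^d\rfloor-1\big)\,w_{d,j}(i),
\qquad w_{d,j}(i):=\psi_{\ell(d,j)}\big(\lfloor i/2^d\rfloor\big).
\]
Then $F_r(i)$ has mean $\one[i<r]$, and $nF_r(i)$ is a sum of at most $nL$ independent $\pm1$-valued variables. By Hoeffding's inequality,
\[
\mathbb P\Big(\big|F_r(i)-\one[i<r]\big|>\tfrac14\Big)\le2\exp\Big(-\frac{(n/4)^2}{2nL}\Big)=2e^{-2L}.
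\]
There are $m(m+1)\le4^L/2$ pairs $(i,r)$, and $4<e^2$. So some choice of indices makes all these errors at most $1/4$. Fix such a choice. Then $s_r(x_i):=4F_r(i)-2$ is at least $1$ for $i<r$ and at most $-1$ for $i\ge r$.

Each $w_{d,j}$ is the Walsh function with index $2^d\ell(d,j)\bmod m$. Let $S$ be the set of nonzero indices that arise, so $|S|\le nL$. Each of the $nL$ functions $w_{d,j}$ is then either $\gall$ or a difference of two groups in $G(S)$, and its coefficient in every $s_r$ has magnitude at most $4/n$. The weight is thus at most $2\cdot nL\cdot(4/n)+2=8L+2$.
\end{proof}

The hard family is $G:=G(S)$ for this set $S$. It has at most $1+128L^3=O(\log^3T)$ groups.

\subsection{Thresholds Enforce Honesty}

\begin{lemma}[From thresholds to a lower bound]\label{lem:honesty}
If $G$ represents thresholds with weight $\Lambda$, then under any grid distribution on $\{x_0,\dots,x_{m-1}\}$ every forecaster satisfies
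\[
\E[\MC(G)]\ge\frac{T^{2/3}}{1800(1+\Lambda)}.
\]
\end{lemma}

\begin{proof}
Let $r(v)$ be the number of grid points that are at most $v$. Then $|v-x|\le s_{r(v)}(x)(v-x)$ for every grid point $x$. By \eqref{eq:mean},
\[
\E[A]\le\E\sum_ts_{r(p^t)}(x^t)(p^t-y^t)=\E\sum_{g\in G}\sum_vc_g(r(v))\,B_T(v,g)\le\Lambda\,\E[\MC(G)].
\]
Since also $\Err(\gall)\le\MC(G)$, the claim follows from Proposition~\ref{prop:key}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:independent}}

Apply Lemma~\ref{lem:honesty} to the family of Lemma~\ref{lem:parities}. Since $\log_2T\ge9$, we have $1+\Lambda=8L+3\le\frac83\log_2T+11\le4\log_2T$. \qed

\begin{remark}[The original family]
The bound also holds for whichever set $S$ is fixed in \cite{CLNR26a}. That set is defined by the requirement that every $\pm1$ threshold be approximated within $1/2$, using weight at most $1$ on the constant and at most $\log_2m$ on the functions $\psi_\ell$, $\ell\in S$. Doubling those approximations satisfies Definition~\ref{def:rep} with $\Lambda=2+4\log_2m\le 8L+2$.
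\end{remark}

\section{Discussion}

Both lower bounds rest on a single statement about marginal calibration. The groups serve only to convert distance from honesty into error, and the one remaining logarithm in Theorem~\ref{thm:independent} is the weight needed to represent thresholds. The argument uses only the independence, range, mean and variance of the labels, so Theorem~\ref{thm:independent} also holds with binary labels $y^t\sim\mathrm{Bernoulli}(x^t)$.

Collina et al.\ \cite{CLNR26a} ask about growing families of size $o(\log^3T)$. Appendix~\ref{app:log} shows that the exponent is already $2/3$ once $\omega(\log T)$ groups are allowed. We do not know whether $O(\log T)$ prediction-independent groups can force $T^{2/3}$ up to polylogarithmic factors.

\begin{thebibliography}{HMRZ26b}\small

\bibitem[CLNR26a]{CLNR26a}
N.~Collina, J.~Lu, G.~Noarov, and A.~Roth.
Optimal lower bounds for online multicalibration. arXiv:2601.05245, 2026.

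\bibitem[CLNR26b]{CLNR26b}
N.~Collina, J.~Lu, G.~Noarov, and A.~Roth.
The sample complexity of multicalibration. arXiv:2604.21923, 2026.

\bibitem[DDF+25]{DDF25}
Y.~Dagan, C.~Daskalakis, M.~Fishelson, N.~Golowich, R.~Kleinberg, and P.~Okoroafor.
Breaking the $T^{2/3}$ barrier for sequential calibration. In \emph{STOC}, pages 2007--2018, 2025.

\bibitem[FV98]{FV98}
D.~P. Foster and R.~V. Vohra.
Asymptotic calibration. \emph{Biometrika}, 85(2):379--390, 1998.

\bibitem[GOR+24]{GORSS24}
P.~Gopalan, P.~Okoroafor, P.~Raghavendra, A.~Shetty, and M.~Singhal.
Omnipredictors for regression and the approximate rank of convex functions. In \emph{COLT}, 2024.

\bibitem[HKRR18]{HKRR18}
\'U.~H\'ebert-Johnson, M.~P. Kim, O.~Reingold, and G.~N. Rothblum.
Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.

\bibitem[HMRZ26a]{HMRZ26a}
Z.~Huang, J.~Morgenstern, A.~Roth, and C.~J. Zhang.
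Instance-adaptive online multicalibration. arXiv:2605.09273, 2026.

\bibitem[HMRZ26b]{HMRZ26b}
Z.~Huang, J.~Morgenstern, A.~Roth, and C.~J. Zhang.
Instance-adaptive online multiclass multicalibration. arXiv:2610.15954, 2026.

\bibitem[NRRX23]{NRRX23}
G.~Noarov, R.~Ramalingam, A.~Roth, and S.~Xie.
High-dimensional prediction for sequential decision making. arXiv:2310.17651, 2023.

\end{thebibliography}

\appendix
\section{Logarithmic-Sized Families of Prediction-Independent Groups}\label{app:log}

Lemma~\ref{lem:honesty} accepts any representation of thresholds. Comparing numbers digit by digit uses fewer groups than Lemma~\ref{lem:parities}, at the price of a larger weight.

\begin{theorem}[Digit groups]\label{thm:digits}
Let $\varepsilon>0$ and $b:=2^{\lceil1/(3\varepsilon)\rceil}$. There is an explicit family $G$ of at most $b\log_2T$ binary prediction-independent groups such that, under any grid distribution on the points $x_0,\dots,x_{m-1}$ of Section~\ref{sec:dist}, every forecaster satisfies
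\[
\E[\MC(G)]\ge\frac{T^{2/3-\varepsilon}}{7200\,b}.
\]
\end{theorem}

\begin{proof}
Write $0,\dots,m$ in base $b$ using $K:=\lfloor\log_bm\rfloor+1\le\log_2T$ digits, and let $i_d$ now denote the digit of $i$ of weight $b^d$. Let $G$ consist of the groups $g_{d,a}(x_i):=\one[i_d<a]$ for $0\le d<K$ and $1\le a\le b$. Note that $g_{d,b}=\gall$. With the convention $g_{d,0}:=0$,
\[
\mathrm{sign}(r_d-i_d)=(g_{d,r_d}+g_{d,r_d+1}-g_{d,b})(x_i),
\]
which is a combination of $g_{d,1},\dots,g_{d,b}$ with coefficients in $\{0,\pm1\}$. Set
\[
s_r(x_i):=-1+\sum_{d<K}2^{d+1}\,\mathrm{sign}(r_d-i_d).
\]
If $i=r$, the sum vanishes. Otherwise its highest nonzero term has the sign of $r-i$ and exceeds the total magnitude of the lower terms by at least $2$. So $G$ represents thresholds with weight $\Lambda=1+b(2^{K+1}-2)$. Finally,
\[
1+\Lambda\le b\,2^{K+1}\le4b\,m^{1/\log_2b}\le4b\,T^\varepsilon,
\]
and Lemma~\ref{lem:honesty} applies.
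\end{proof}

\paragraph{Interpretation} Take Bernoulli labels and $\varepsilon<\varepsilon_0$, where $O(T^{2/3-\varepsilon_0})$ is the marginal rate of \cite{DDF25}. Then $O(\log T)$ groups already make multicalibration polynomially harder than marginal calibration. Letting $\varepsilon$ tend to $0$ slowly shows that any budget of $\omega(\log T)$ groups can force error $T^{2/3-o(1)}$. In the other direction, $o(\log T)$ binary prediction-independent groups have only $T^{o(1)}$ membership patterns. The reduction of \cite[Appendix~A]{CLNR26a}, which runs one marginal forecaster per pattern, then loses only a factor $T^{o(1)}$.

\end{document}
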